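\documentclass{amsart}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{defn}[theorem]{Definition}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\N{\mathbb{N}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\w{\mathbf{w}}
\def\bv{\mathbf{v}}
\def\bxi{\boldsymbol{\xi}}
\def\im{\mathrm{Im}\,}

\begin{document}

\title[The Christoffel function at almost every point]{The Christoffel function of an arbitrary compactly supported measure at almost every point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\mu$ be a finite measure with compact support in $\R^n$, and let $f$ be the density of its absolutely continuous part. We show that its Christoffel function (CF) of degree $t$ has exact order $t^{-n}$ at almost every point where $f>0$. For $n=1$ we find its asymptotic value at these points in terms of the zeros of the orthogonal polynomials. Hence the M\'at\'e--Nevai--Totik theorem holds for every regular measure on the line, with no Szeg\H{o} condition. It also follows that every bounded Jacobi matrix has Ces\`aro bounded eigenfunctions, and satisfies Nevai's condition, at almost every energy where its spectral density is positive. In any dimension, for a Bernstein--Markov measure on a regular compact set, the normalized CF converges almost everywhere in the interior to the ratio of $f$ and the equilibrium density. The proofs combine a barrier built on a sawtooth curve with a disintegration along lines.
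\end{abstract}
\maketitle

\section{Introduction}
Christoffel functions are a classical means of recovering a density from moments. Let $\mu$ be a finite measure with compact support $S\subset\R^n$. Let $f$ and $\omega_S$ be the densities of the absolutely continuous parts of $\mu$ and of the equilibrium measure of $S$, and put $s_n(t):=\binom{n+t}{n}$. For the Christoffel function (CF) $\Lambda^\mu_t$ one expects
\begin{equation}\label{eq-0}
\lim_{t\to\infty}s_n(t)\,\Lambda^\mu_t(\x)\,=\,\frac{f(\x)}{\omega_S(\x)}\,.
\end{equation}

M\'at\'e, Nevai and Totik \cite{MNT} proved \eqref{eq-0} almost everywhere for $S=[-1,1]$ under Szeg\H{o}'s condition. Totik \cite{Totik} extended this to regular measures on a compact set $S\subset\R$, on every interval $I$ with $\int_I\log f>-\infty$. If $f$ is only positive almost everywhere on $I$, then convergence in mean is known for $f/(t\Lambda^\mu_t)$ \cite{Simon}. To our knowledge, convergence almost everywhere has remained open in that case, even for $S=I$. Avila, Last and Simon \cite{ALS} obtained it for spectral measures of ergodic Jacobi matrices, with the density of states in place of $\omega_S$. In several variables, Kro\'o and Lubinsky \cite{KL} treat continuous positive densities; see also the recent work of Huang \cite{Huang}.

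Our starting point is Lasserre's factorization \cite{Lasserre} of the CF into the CF of a marginal and a conditional factor. Its asymptotic interpretation takes limits like \eqref{eq-0} as an input. One may try the reverse, and estimate a multivariate CF by disintegrating the measure. The CFs of the fibers then define a new weight on the base, for which there is no reason to expect continuity or a Szeg\H{o} condition. So one needs a univariate theory for weights that are merely positive on a measurable set. This note provides such a theory.

\paragraph{Contribution} There are three main results.

(i) For every $n$ and every $\mu$, at almost every point where $f>0$,
\[0\,<\,\liminf_{t\to\infty}t^n\Lambda^\mu_t(\x)\,\leq\,\limsup_{t\to\infty}t^n\Lambda^\mu_t(\x)\,<\,\infty\]
(Theorem \ref{th-order}). The lower bound is the new part. No regularity is assumed, and $S$ may have empty interior.

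(ii) For $n=1$, let $\sigma_t$ be the normalized counting measure of the zeros of the orthogonal polynomial of degree $t$. For every $\mu$ and almost every $x$ with $f(x)>0$, the quantity $f(x)/(t\Lambda^\mu_t(x))$ is asymptotic to the density of $\sigma_t$ smoothed at a small fixed scale (Theorem \ref{th-main}). This has three consequences.
\begin{itemize}
\item If $\sigma_t$ converges, then $t\Lambda_t^\mu$ converges almost everywhere. In particular \eqref{eq-0} holds almost everywhere on $S$ for \emph{every} regular measure. This contains the almost everywhere limits of the CF on the line in \cite{ALS,MNT,Totik}.
\item At almost every $x$ with $f(x)>0$, every solution of the three-term recurrence satisfies $\sum_{j\leq t}|\psi_j|^2=O(t)$. Last and Simon \cite{LS} obtained this along a subsequence, and $O(t\log^{1+\delta}t)$ for all $t$. The averaging is necessary, since Avila \cite{Avila} disproved the Schr\"odinger conjecture that the solutions are bounded.
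\item Nevai's condition holds at almost every $x$ with $f(x)>0$. Breuer, Last and Simon \cite{BLS} conjectured that it holds $\mu$-almost everywhere. This proves their conjecture for the absolutely continuous part of $\mu$.
\end{itemize}

(iii) For every $n$, if $S$ is regular and $\mu$ has the Bernstein--Markov property, then \eqref{eq-0} holds almost everywhere in the interior of $S$ (Theorem \ref{th-multi}). Nothing else is required of $f$ or of the singular part.

All three rest on Lemma \ref{lem-barrier}. It bounds the polynomials of $L^2(E)$, for a bounded Borel set $E\subset\R$, by the Green function of a sawtooth curve placed \emph{below} the real axis. Sawtooth regions go back to Lusin and Privalov, and the use of harmonic measure in small discs is in the spirit of Benedicks \cite{Benedicks}. For (ii) we also use the universality theorem of Eichinger, Luki\'c and Simanek \cite{ELS}, which gives the local shape of the Christoffel--Darboux kernel but not its size.

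\section{Notation, definitions and preliminary results}
\subsection{Notation and definitions}
We write $\C[\z]_t$ for the complex polynomials of total degree at most $t$, with $t\geq1$. Lebesgue measure is $|\cdot|$, and ``almost every'' refers to it. The constants $C,c>0$ may depend on the measure, set and point under consideration, but never on $t$.

Throughout, $d\mu=f\,d\x+d\mu_s$ is a finite measure with compact support, where $\mu_s$ is singular and $f$ is a finite Borel function vanishing off the support. We call $\x$ a \emph{Lebesgue point} if the total variation of $\mu-f(\x)\,d\y$ on the ball $B(\x,r)$ is $o(r^n)$. Almost every point is a Lebesgue point, and there $\mu(B(\x,r))\leq Cr^n$ for all $r>0$.

\paragraph{Christoffel function} For $\z\in\C^n$ set
\[\Lambda^\mu_t(\z):=\inf\Big\{\int|p|^2d\mu:\ p\in\C[\z]_t,\ p(\z)=1\Big\},\qquad K^\mu_t(\z):=\Lambda^\mu_t(\z)^{-1}.\]
If $|\{f>0\}|>0$, there are real orthonormal polynomials $(P_\alpha)$ for $\mu$. With $K^\mu_t(\z,\w):=\sum_{|\alpha|\leq t}P_\alpha(\z)\overline{P_\alpha(\w)}$ we then have $K^\mu_t(\z)=K^\mu_t(\z,\z)$, and the infimum is attained at $K_t^\mu(\cdot,\z)/K^\mu_t(\z)$. When $\mu$ is Lebesgue measure on a bounded Borel set $E$ we write $K^E_t$, which is $+\infty$ if $|E|=0$.

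\paragraph{Regularity} The extremal function of a compact set $S\subset\R^n$ is
\[V_S(\z):=\sup\{k^{-1}\log|q(\z)|:\ k\geq1,\ q\in\C[\z]_k,\ \|q\|_S\leq1\},\]
where $\|\cdot\|_S$ is the sup norm. The set $S$ is \emph{regular} if $V_S$ is finite and continuous on $\C^n$. A measure $\mu$ on $S$ has the \emph{Bernstein--Markov property} if $\|K^\mu_t\|_S=e^{o(t)}$. On the line, a measure is \emph{regular} if the $t$-th root of the leading coefficient of $P_t$ tends to the reciprocal of the capacity of its support.

\paragraph{Results from the literature} Besides classical function theory, the main results use three facts.

(R1) If $\mu$ is a regular measure on $\R$ whose support $S$ has positive capacity, then $\sigma_t$ converges weakly to the equilibrium measure of $S$ \cite{ST}.

(R2) Let $\mu$ be a compactly supported probability measure on $\R$. Suppose that $\pi^{-1}\im\int(s-z)^{-1}d\mu(s)$ has the nontangential limit $f(x)\in(0,\infty)$ at $x$, as it does at a Lebesgue point with $f(x)>0$. Then, locally uniformly on $\C^2$ \cite{ELS},
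\[\frac{1}{K^\mu_t(x)}\,K^\mu_t\Big(x+\frac{z}{f(x)K^\mu_t(x)},\,x+\frac{w}{f(x)K^\mu_t(x)}\Big)\longrightarrow\frac{\sin\pi(z-\bar w)}{\pi(z-\bar w)}\,.\]

(R3) If $S\subset\R^n$ is regular and $\mu$ has the Bernstein--Markov property on $S$, then $s_n(t)^{-1}K^\mu_t\,d\mu$ converges weakly to the equilibrium measure of $S$ \cite{BBWN}.

\subsection{Test polynomials}
Fix $\x\in\R^n$, and $R$ such that $\mu$ is carried by $B(\x,R-1)$. For $\delta>0$ let $m$ be the largest odd integer with $m\leq\delta Rt+1$, and put
\[Q_{t,\delta}(\y):=\prod_{j=1}^n\frac{\sin(m\arcsin(y_j/R))}{m\,y_j/R}\,,\qquad
\phi_\delta(\z):=\frac1{(2\delta)^n}\int_{[-\delta,\delta]^n}e^{i\bxi\cdot\z}d\bxi\,.\]
Then $Q_{t,\delta}$ is a polynomial of degree at most $n\delta Rt$ with $Q_{t,\delta}(0)=1$. Moreover $Q_{t,\delta}(\z/t)\to\phi_\delta(\z)$ locally uniformly, and
\begin{equation}\label{eq-Q}
|Q_{t,\delta}(\y)|\,\leq\,C_\delta\,(1+t|\y|)^{-1},\qquad \y\in[-R,R]^n.
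\end{equation}

\begin{lemma}\label{lem-test}
Let $\x$ be a Lebesgue point. Let $g_t$ be polynomials, uniformly bounded on the support of $\mu$, with $g_t(\x+\z/t)\to g(\z)$ locally uniformly. Then
\[\limsup_{t\to\infty}\,t^n\int|g_t(\y)\,Q_{t,\delta}(\y-\x)^{n+1}|^2d\mu(\y)\,\leq\,f(\x)\int_{\R^n}|g\,\phi_\delta|^2.\]
In particular $\limsup_t t^n\Lambda^\mu_t(\x)\leq Cf(\x)$.
\end{lemma}
\begin{proof}
The contribution of $B(\x,L/t)$ tends to $f(\x)\int_{B(0,L)}|g\phi_\delta^{n+1}|^2$, and $|\phi_\delta|\leq1$ on $\R^n$. By \eqref{eq-Q} and $\mu(B(\x,r))\leq Cr^n$, the rest is $O(1/L)$ uniformly in $t$. For the last claim take $g_t=1$ and $\delta=1/(n(n+1)R)$.
\end{proof}

\subsection{A barrier for the univariate Christoffel function}
Let $u$ be subharmonic near the half-disc $\{|\zeta|\leq r,\ \im\zeta\geq0\}$, with $u\leq m$ on its arc for some $m\geq0$. Inside the half-disc, the maximum principle gives
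\begin{equation}\label{eq-half}
u(\zeta)\,\leq\,\frac{\im\zeta}{\pi}\int_{-r}^r\frac{u^+(s)\,ds}{|s-\zeta|^2}+\frac{2m}{\pi}\arg\frac{r+\zeta}{r-\zeta}\,.
\end{equation}

\begin{lemma}\label{lem-disc}
There is an absolute constant $\varepsilon_0\in(0,1)$ with the following property. Let $u$ be subharmonic near the disc $|\zeta|\leq r$, with $u(\bar\zeta)=u(\zeta)$ and $0\leq u\leq m$ there. If $|\{s\in[-r,r]:u(s)>0\}|\leq12\,\varepsilon_0r$, then $u(0)\leq m/6$.
\end{lemma}
\begin{proof}
We may take $r=m=1$. Fix $\varrho>0$ so small that the last term in \eqref{eq-half} is at most $1/12$ for $|\zeta|=\varrho$. The first term is at most $\min(1,12\varepsilon_0/(\pi\,\im\zeta))$. Its mean over that half-circle is at most $1/12$ when $\varepsilon_0$ is small. The sub-mean value inequality finishes the proof.
\end{proof}

Let $E\subset[-R,R]$ be a Borel set with $|E|>0$, and put
\[u_t(z)\,:=\,\frac1{2t}\log^+\frac{K^E_t(z)}{t}\,,\qquad z\in\C.\]
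Fix $r_0>0$. Let $Z$ be the set of $x\in\R$ such that $|I\setminus E|\leq\varepsilon_0|I|$ for every closed interval $I\ni x$ of length at most $r_0$. It is a compact subset of $[-R,R]$, which we assume nonempty. With $d(s):=\mathrm{dist}(s,Z)$, consider the Jordan arc
\[\Gamma\,:=\,\{\,s-i\,d(s):\ s\in[-R,R]\,\}.\]
It lies in the closed lower half-plane and meets $\R$ exactly in $Z$. Let $G$ be its Green function with pole at infinity. Thus $G(z)=\int\log|z-\zeta|\,d\tau(\zeta)+\mathrm{const}$ for a probability measure $\tau$ on $\Gamma$. The function $G$ is continuous on $\C$, zero on $\Gamma$, and positive and harmonic off $\Gamma$.

\begin{lemma}\label{lem-barrier}
There are $M_0$ and $t_0$ such that
\[u_t(z)\,\leq\,M_0\,G\Big(z+\frac{i}{\varepsilon_0t}\Big)\,,\qquad \im z\geq0,\quad t\geq t_0\,.\]
\end{lemma}
\begin{proof}
Put $h:=1/(\varepsilon_0t)$, and let $t$ be so large that $h\leq r_0/4$ and $1/t\leq|E|/2$. Take $p\in\C[z]_t$ with $t\int_E|p|^2\leq1$. It suffices to bound the continuous subharmonic function
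\[u(z)\,:=\,t^{-1}\max\{0,\ \log|p(z)|,\ \log|p(\bar z)|\}\,.\]
By Chebyshev's inequality,
\begin{equation}\label{eq-cheb}
|\{s\in E:\ u(s)>0\}|\,\leq\,1/t\,=\,\varepsilon_0h\,.
\end{equation}
So $|p|\leq1$ on a subset of $[-R,R]$ of measure at least $|E|/2$. The Remez and Bernstein--Walsh inequalities then give $u(z)\leq C(1+\log^+|z|)$ on $\C$, with $C$ independent of $p$.

The set $\mathcal N:=\{z:\im z\geq0,\ \mathrm{dist}(z,Z)\geq r_0/4\}$ is closed, disjoint from $\Gamma$, and mapped into itself by $z\mapsto z+ih$. On it $G(z)\geq c(1+\log^+|z|)$. Hence $u\leq M_0\,G(\cdot+ih)$ on $\mathcal N$, with $M_0>0$ independent of $p$ and $t$.

Let $M$ be the supremum of $u(z)/G(z+ih)$ over $\im z\geq0$, and suppose that $M>M_0$. The quotient is continuous, and the part of the half-plane outside $\mathcal N$ is bounded. So $M$ is attained at a point $s\notin\mathcal N$. In the open half-plane, $u-MG(\cdot+ih)$ is subharmonic, nonpositive and not identically zero. Therefore $s$ is real, and $d(s)<r_0/4$.

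Put $\ell:=d(s)+h\leq r_0/2$. As $d$ is $1$-Lipschitz, the point $s+ih$ is at distance at least $\ell/\sqrt2$ from $\Gamma$. Harnack's inequality in the disc of radius $\ell/2$ about $s+ih$, and the symmetry of $u$, yield
\[u(z)\,\leq\,3M\,G(s+ih)\,,\qquad|z-s|\leq\ell/4\,.\]
The interval $[s-\ell,s+\ell]$ meets $Z$ and has length at most $r_0$. With \eqref{eq-cheb}, the subset of it on which $u>0$ has measure at most $2\varepsilon_0\ell+\varepsilon_0h\leq12\,\varepsilon_0(\ell/4)$. Lemma \ref{lem-disc} now gives $u(s)\leq\frac12M\,G(s+ih)$, which contradicts the choice of $s$.
\end{proof}

We record what will be needed from the barrier.

\begin{defn}
A point $x\in\R$ is \emph{good} for $E$ if, for some $C$,
\begin{equation}\label{G1}
u_t(z)\,\leq\,C\,(|z-x|+1/t)\,,\qquad z\in\C,\ t\geq1\,,
\end{equation}
and if
\begin{equation}\label{G2}
\lim_{r\to0}\ \limsup_{L\to\infty}\ \limsup_{t\to\infty}\ \int_{-r}^r\frac{u_t(x+s+i/t)}{s^2+L^2/t^2}\,ds\,=\,0\,.
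\end{equation}
\end{defn}
Condition \eqref{G2} says that the scales between $1/t$ and $1$ add nothing to the growth rate of polynomials at $x$.

\begin{proposition}\label{prop-good}
Almost every point of $E$ is good for $E$. If $x$ is good and $q_t\in\C[z]_t$ satisfy $t\int_E|q_t|^2=O(1)$, then \eqref{G1} and \eqref{G2} also hold with $t^{-1}\log^+|q_t|$ in place of $u_t$.
\end{proposition}
\begin{proof}
Every density point of $E$ belongs to $Z$ for some $r_0=1/j$. So it suffices to treat almost every $x\in Z$, with $r_0$ fixed.

Apply the Hardy--Littlewood maximal theorem to the projection of $\tau$ on $\R$. For almost every $x\in Z$ it gives $\tau(\{|\zeta-x|\leq r\})\leq Cr$ for all $r>0$. Since $G(x)=0$, Jensen's formula shows that the mean of $G$ on $|\zeta-x|=r$ is at most $Cr$. As $G$ is nonnegative and subharmonic, $G(z)$ is at most three times its mean on $|\zeta-x|=2|z-x|$. Hence $G(z)\leq C|z-x|$. Lemma \ref{lem-barrier} and $u_t(\bar z)=u_t(z)$ give \eqref{G1} for $t\geq t_0$. For $t<t_0$ use $K_t^E\leq K^E_{t_0}$.

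Since $\tau$ is carried by the closed lower half-plane, $G$ is the Poisson integral of its boundary values in every half-plane $\im z>h\geq0$. By monotone convergence,
\[\gamma\,:=\,\frac1\pi\int_\R\frac{G(x+s)}{s^2}\,ds\,=\,\sup_{\eta>0}\frac{G(x+i\eta)}{\eta}\,<\,\infty\,.\]
Put $b:=1+1/\varepsilon_0$. Then
\[\frac1\pi\int_\R\frac{G(x+s+ib/t)}{s^2+L^2/t^2}\,ds\,=\,\frac{G(x+i(L+b)/t)}{L/t}\,\leq\,\gamma\Big(1+\frac bL\Big).\]
Applying Fatou's lemma to the part $|s|>r$ and subtracting, we obtain
\[\limsup_{t\to\infty}\ \frac1\pi\int_{-r}^r\frac{G(x+s+ib/t)}{s^2+L^2/t^2}\,ds\,\leq\,\frac{\gamma b}{L}+\frac1\pi\int_{-r}^r\frac{G(x+s)}{s^2}\,ds\,.\]
With Lemma \ref{lem-barrier}, this proves \eqref{G2}. Finally $t^{-1}\log^+|q_t|\leq u_t+C/t$, and the term $C/t$ adds at most $\pi C/L$ to the integral in \eqref{G2}.
\end{proof}

\subsection{A disintegration along lines}
The next lemma is a one-sided counterpart of the factorization in \cite{Lasserre}, in which the true fibers appear.

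\begin{lemma}\label{lem-dis}
Let $E\subset\R^n$ be a bounded Borel set and $\bv\in\R^n$ a unit vector. For almost every $\x\in E$ there is $k\in\N$ such that the following hold.

(a) There is a bounded Borel set $A\subset\R$, for which $0$ is good, such that
\[\int_A|p(\x+\w+s\bv)|^2ds\,\leq\,t^{n-1}e^{k(1+t|\w|)}\int_E|p|^2\]
for all $t$, all $p\in\C[\z]_t$ and all $\w\in\C^n$ with $\w\cdot\bv=0$.

(b) $K^E_t(\z)\leq t^n\,e^{k(1+t|\z-\x|)}$ for all $t$ and all $\z\in\C^n$.
\end{lemma}
\begin{proof}
Part (a) implies (b) with a larger $k$. Indeed, write $\z=\x+\w+\zeta\bv$ and apply \eqref{G1} for $A$ to the polynomial $s\mapsto p(\x+\w+s\bv)$. We prove (a) by induction on $n$. For $n=1$ it is Proposition \ref{prop-good}.

For $n>1$, rotate so that $\bv$ is the first coordinate vector, and write $E_s:=\{\y\in\R^{n-1}:(s,\y)\in E\}$. Let $E(k)$ be the set of $(s,\y)\in E$ such that
\[K^{E_s}_t(\y+\w)\,\leq\,t^{n-1}e^{k(1+t|\w|)}\,,\qquad t\geq1,\ \w\in\C^{n-1}.\]
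The moments of $E_s$ are Borel functions of $s$, and it suffices to test countably many $\w$. So $E(k)$ is a Borel set. By (b) in dimension $n-1$ and Fubini's theorem, these sets cover almost all of $E$.

Put $A_{k,\y}:=\{s:(s,\y)\in E(k)\}$. The condition ``$s$ is good for $A_{k,\y}$'' is again Borel in $(s,\y)$, since by monotonicity $r$ and $L$ may be taken rational in \eqref{G2}. By Proposition \ref{prop-good} and Fubini's theorem, it holds at almost every $\x=(x_1,\y)\in E(k)$. For $s\in A_{k,\y}$ we have
\[|p(s,\y+\w)|^2\,\leq\,t^{n-1}e^{k(1+t|\w|)}\int_{E_s}|p(s,\cdot)|^2.\]
Integrating in $s$ gives (a) with $A=A_{k,\y}-x_1$.
\end{proof}

\section{Main results}
\subsection{The order of the Christoffel function}
\begin{theorem}\label{th-order}
Let $\mu$ be a finite measure with compact support in $\R^n$. For almost every $\x$ with $f(\x)>0$ there are $c,C>0$ such that
\begin{equation}\label{eq-order}
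K^\mu_t(\x)\,\geq\,c\,t^n\quad\mbox{and}\quad K^\mu_t(\z)\,\leq\,C\,t^ne^{Ct|\z-\x|}\,,\qquad t\geq1,\ \z\in\C^n.
\end{equation}
For almost every $\x$ with $f(\x)=0$ we have $t^n\Lambda^\mu_t(\x)\to0$.
\end{theorem}
\begin{proof}
For $E=\{f>1/j\}$ we have $K^\mu_t\leq jK^E_t$, so the upper bound follows from Lemma \ref{lem-dis}(b). The other claims follow from Lemma \ref{lem-test}.
\end{proof}

\subsection{The univariate case}
Let $n=1$ and $|\{f>0\}|>0$. Let $\sigma_t$ be the uniform probability measure on the zeros of $P_t$. Its density at scale $\eta>0$ is
\[\rho_t(x,\eta)\,:=\,\frac1\pi\int\frac{\eta\,d\sigma_t(s)}{(s-x)^2+\eta^2}\,.\]

\begin{theorem}\label{th-main}
Let $\mu$ be a finite measure with compact support in $\R$. For almost every $x$ with $f(x)>0$,
\begin{equation}\label{eq-main}
\lim_{\eta\downarrow0}\ \limsup_{t\to\infty}\ \Big|\,\frac{f(x)}{t\,\Lambda^\mu_t(x)}-\rho_t(x,\eta)\,\Big|\,=\,0\,.
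\end{equation}
\end{theorem}
\begin{proof}
We may assume that $\mu(\R)=1$, and we drop the superscript $\mu$. Let $x$ be a Lebesgue point with $f(x)>0$ which is good for some $E=\{f>1/j\}$. Then \eqref{eq-order} holds, so $\theta_t:=f(x)K_t(x)/t$ stays in a compact subset of $(0,\infty)$. We shall compare the growth rates of one polynomial at heights $L/t$ and $\eta$ above $x$.

\emph{Step 1: a polynomial that is not too small.}
By the Christoffel--Darboux formula,
\[[z,w]:=(z-w)\sum_{j\leq t}P_j(z)P_j(w)=a_{t+1}\big(P_{t+1}(z)P_t(w)-P_t(z)P_{t+1}(w)\big),\]
where the recurrence coefficients $a_t>0$ are bounded. The Pl\"ucker relation between $2\times2$ determinants reads $[z,\bar z][w,\bar w]=|[z,w]|^2-|[z,\bar w]|^2$. Together with the Cauchy--Schwarz inequality it gives, for $\im z,\im w>0$,
\begin{equation}\label{eq-CD}
\frac{4\,\im z\,\im w}{|z-\bar w|^2}\,\leq\,\frac{|K_t(z,w)|^2}{K_t(z)K_t(w)}\,\leq\,1\,.
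\end{equation}
Next, for all real $s$ and $\eta$,
\begin{equation}\label{eq-low}
K_t(x+s+i\eta)\,\geq\,K_t(x+s)\,\geq\,c\,t\,(1+t|s|)^{-2}.
\end{equation}
The first inequality holds because each $P_j$ has real zeros. For $|s|>1$ the second follows from $K_t\geq1$. For $|s|\leq1$, testing with $Q_{t,1/R}(\cdot-x-s)$ gives
\[\Lambda_t(x+s)\,\leq\,C(1+t|s|)^2\int\frac{d\mu(y)}{(1+t|y-x|)^2}\,\leq\,\frac{C(1+t|s|)^2}{t}\,.\]

Put $z_t:=x+i/t$ and $p_t:=K_t(\cdot,z_t)/t$. By \eqref{eq-order} and \eqref{eq-low}, $ct\leq K_t(z_t)\leq Ct$. Hence $t\int|p_t|^2d\mu=O(1)$, and Proposition \ref{prop-good} applies to $p_t$. By \eqref{eq-CD}, $p_t$ has no zero in the open upper half-plane. By \eqref{eq-CD} and \eqref{eq-low}, the function $U_t(\zeta):=t^{-1}\log|p_t(z_t+\zeta)|$ satisfies
\begin{equation}\label{eq-neg}
U_t(s)\,\geq\,-t^{-1}\big(C+2\log(1+t|s|)\big)\,,\qquad s\in\R.
\end{equation}

\emph{Step 2: comparison of the two scales.}
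As $p_t$ has no zero above the real axis, $U_t$ is the Poisson integral of its values on $\R$. That is,
\[J_t(\eta)\,:=\,\frac{U_t(i\eta)}{\eta}\,=\,\frac1\pi\int_\R\frac{U_t(s)}{s^2+\eta^2}\,ds\,.\]
By \eqref{G1} and \eqref{eq-neg}, $|U_t(s)|\leq C(|s|+1/t)$. Hence for fixed $r,L,\eta>0$ and large $t$,
\begin{equation}\label{eq-scales}
|J_t(L/t)-J_t(\eta)|\,\leq\,\int_{-r}^r\frac{|U_t(s)|}{s^2+L^2/t^2}\,ds+C\int_{|s|>r}\frac{\eta^2}{|s|^3}\,ds\,.
\end{equation}
The last term is at most $C\eta^2/r^2$. In the first, the positive part of $U_t$ is controlled by \eqref{G2}. By \eqref{eq-neg}, the negative part contributes $O(L^{-1}\log L)$ as $L\to\infty$, uniformly in $t$.

On the other hand, (R2) gives for fixed $L$
\[p_t\Big(x+\frac{i(L+1)}{t}\Big)\,=\,\frac{\sinh(\pi\theta_t(L+2))}{\pi f(x)(L+2)}+o(1)\,.\]
Thus $\limsup_t|J_t(L/t)-\pi\theta_t|=O(L^{-1}\log L)$. In \eqref{eq-scales} we let $t\to\infty$, $L\to\infty$, $\eta\to0$ and $r\to0$, in this order. We obtain
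\begin{equation}\label{eq-slope}
\lim_{\eta\downarrow0}\ \limsup_{t\to\infty}\,|J_t(\eta)-\pi\theta_t|\,=\,0\,.
\end{equation}

\emph{Step 3: passage to the zeros.}
For $\im z>0$, the Christoffel--Darboux formula gives $K_{t-1}(z)\,\im z\leq a_t|P_t(z)|\,K_{t-1}(z)^{1/2}$. Therefore
\[|P_t(z)|^2\,\leq\,K_t(z)\,\leq\,\big(1+C(\im z)^{-2}\big)\,|P_t(z)|^2.\]
Also $1\leq|P_t(z_t+i\eta)/P_t(x+i\eta)|\leq e^{1/\eta}$. With \eqref{eq-CD} it follows that, for fixed $\eta$,
\[\eta\,J_t(\eta)\,=\,\Phi_t(\eta)+o(1)\,,\qquad\Phi_t(\eta):=t^{-1}\log|P_t(x+i\eta)|\,.\]
Now $\Phi_t'=\pi\rho_t(x,\cdot)$. Fix $\delta>0$. By \eqref{eq-slope}, the mean of $\rho_t(x,\cdot)$ over $[\eta,(1+\delta)\eta]$ differs from $\theta_t$ by a quantity that vanishes when $t\to\infty$ and then $\eta\to0$. From the form of the Poisson kernel, this mean is within a factor $1+\delta$ of $\rho_t(x,\eta)$. Since $\theta_t$ is bounded and $\delta$ is arbitrary, \eqref{eq-main} follows.
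\end{proof}

\begin{corollary}\label{cor-MNT}
Let $\mu$ be a finite measure with compact support $S\subset\R$, $|S|>0$.

(i) Suppose that $\sigma_t\to\sigma$ weakly along a sequence of degrees, and let $\rho$ be the density of the absolutely continuous part of $\sigma$. For almost every $x$ with $f(x)>0$, we have $\rho(x)>0$ and $t\Lambda^\mu_t(x)\to f(x)/\rho(x)$ along that sequence.

(ii) If $\mu$ is regular, then $t\Lambda^\mu_t(x)\to f(x)/\omega_S(x)$ for almost every $x\in S$.
\end{corollary}
\begin{proof}
Along the sequence, $\rho_t(x,\eta)$ tends to the Poisson integral of $\sigma$. This tends to $\rho(x)$ almost everywhere as $\eta\to0$. So (i) follows from Theorems \ref{th-order} and \ref{th-main}.

Where $f>0$, (ii) follows from (i) and (R1). Where $f=0$ it follows from Theorem \ref{th-order}, because $\omega_S>0$ almost everywhere on $S$. Indeed, on $S$ the equilibrium measure of $S$ dominates that of an interval containing $S$.
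\end{proof}

\begin{corollary}\label{cor-Jacobi}
Let $\mu$ be the spectral measure of a bounded Jacobi matrix with entries $a_j>0$ and $b_j\in\R$, $j\geq1$. For almost every $x$ with $f(x)>0$ the following hold.

(i) Every solution of $a_{j+1}\psi_{j+1}+b_{j+1}\psi_j+a_j\psi_{j-1}=x\psi_j$, $j\geq1$, satisfies
\[\sup_{t\geq1}\ \frac1t\sum_{j=0}^t|\psi_j|^2\,<\,\infty\,.\]

(ii) $P_t(x)^2=o(t)$, and Nevai's condition holds: the probability measures $\Lambda_t^\mu(x)K^\mu_t(y,x)^2d\mu(y)$ converge weakly to the Dirac measure at $x$.
\end{corollary}
\begin{proof}
(i) The solutions are spanned by $(P_j(x))$ and $(\tilde P_{j-1}(x))$. Here $\tilde P_{-1}=0$, and the $\tilde P_j$ are orthonormal for the spectral measure $\tilde\mu$ of the matrix with its first row and column removed. The Stieltjes transforms satisfy $-1/m(z)=z-b_1+a_1^2\tilde m(z)$. So the density of $\tilde\mu$ is positive at almost every $x$ with $f(x)>0$. Apply Theorem \ref{th-order} to $\mu$ and $\tilde\mu$.

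(ii) By interlacing of zeros, $\rho_t(x,\eta)-\rho_{t-1}(x,\eta)\to0$ for every $\eta$. Theorem \ref{th-main} gives $K^\mu_t(x)/t-K^\mu_{t-1}(x)/(t-1)\to0$, whence $P_t(x)^2=o(t)$. By the Christoffel--Darboux formula, the measures in question have second moment $a_{t+1}^2(P_t(x)^2+P_{t+1}(x)^2)/K^\mu_t(x)$ about $x$, and this tends to $0$.
\end{proof}

\subsection{The multivariate case}
Let $S\subset\R^n$ be a regular compact set and $\x\in\mathrm{int}(S)$. Let $\Delta^0_\x$ be the set of $\bxi\in\R^n$ for which there are $k\geq1$ and $H\in\C[\z]_k$ with
\begin{equation}\label{eq-peak}
\|H\|_S\,=\,H(\x)\,=\,1\,,\qquad\nabla H(\x)\,=\,ik\,\bxi\,.
\end{equation}
The first condition already forces $\nabla H(\x)$ to be purely imaginary. The set $\Delta_\x^0$ contains $0$, and it is bounded by Bernstein's inequality. Conjugating coefficients shows that it is symmetric. Products $H_1^{k_2}H_2^{k_1}$ show that it is closed under midpoints. So its closure $\Delta_\x$ is compact, convex and symmetric.

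Convex sets of this kind were related to the equilibrium density by Bedford and Taylor \cite{BT} and by Baran \cite{Baran}. Rescaling extremal polynomials to entire functions is also an established method \cite{MNT,Huang}. What is new below is that \eqref{G1} and \eqref{G2} make it work for an arbitrary density.

\begin{lemma}\label{lem-slope}
Let $\bv\in\R^n$ be a unit vector and $\beta>\max\{\bxi\cdot\bv:\bxi\in\Delta_\x\}$. Then $V_S(\y+i\eta\bv)\leq\beta|\eta|$ for all real $(\y,\eta)$ close enough to $(\x,0)$.
\end{lemma}
\begin{proof}
Fix $N\in\N$ such that $\beta/(1+2/N)$ still exceeds the maximum, and put $D:=\mathrm{diam}(S)+2$. Let $S^\delta$ be the closed $\delta$-neighborhood of $S$ in $\R^n$. Since $V_S$ is continuous and vanishes on $S$, there is $\delta\in(0,1)$ with $\overline{B(\x,\delta)}\subset S$ and
\begin{equation}\label{eq-delta}
V_S(\y)\,<\,|\y-\x|^2/(ND^2)\,,\qquad\y\in S^\delta\setminus\{\x\}.
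\end{equation}

Suppose that the claim fails. As $V_S(\bar\z)=V_S(\z)$, there are points $(\y_0,\eta_0)$ arbitrarily close to $(\x,0)$ with $\eta_0>0$ and $V_S(\y_0+i\eta_0\bv)>\beta\eta_0$. For such a point choose $q\in\C[\z]_k$ with $\|q\|_S\leq1$ and $|q(\y_0+i\eta_0\bv)|>e^{k\beta\eta_0}$. Replacing $q$ by a power, we may assume that $N$ divides $k$. On $S^\delta\times[0,\eta_0]$ consider
\[W(\y,\eta):=q(\y+i\eta\bv)\Big(1-\frac{|\y-\y_0|^2}{D^2}\Big)^{k/N},\qquad\Psi:=\frac1k\log|W|-\beta\eta\,.\]
Then $\Psi(\y_0,\eta_0)>0$, and $\Psi(\y,\eta)\leq V_S(\y+i\eta\bv)-|\y-\y_0|^2/(ND^2)$. By \eqref{eq-delta} and compactness, $\Psi<0$ for $|\y-\x|\geq\delta$, provided $(\y_0,\eta_0)$ was taken close enough to $(\x,0)$. Also $\Psi(\y,0)\leq0$ for $|\y-\x|\leq\delta$. So $\Psi$ attains its maximum at a point $(\y_*,\eta_*)$ with $|\y_*-\x|<\delta$ and $\eta_*>0$, and there $\partial_\eta\Psi\geq0$.

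The polynomial $H(\y):=W(\y+\y_*-\x,\eta_*)/W(\y_*,\eta_*)$ has degree at most $k(1+2/N)$, and $\|H\|_S=H(\x)=1$. The second factor of $W$ is real, so the Cauchy--Riemann equations give
\[-\im\partial_\bv H(\x)\,=\,\partial_\eta\log|W|(\y_*,\eta_*)\,\geq\,k\beta\,.\]
Hence some $\bxi\in\Delta_\x$ has $-\bxi\cdot\bv\geq\beta/(1+2/N)$. As $\Delta_\x$ is symmetric, this contradicts the choice of $N$.
\end{proof}

\begin{theorem}\label{th-multi}
Let $S\subset\R^n$ be a regular compact set, and let $\mu$ be a finite measure on $S$ with the Bernstein--Markov property. Then for almost every $\x\in\mathrm{int}(S)$ we have $\omega_S(\x)>0$ and
\[\lim_{t\to\infty}s_n(t)\,\Lambda^\mu_t(\x)\,=\,f(\x)/\omega_S(\x)\,.\]
\end{theorem}
\begin{proof}
\emph{Step 1: lower bound.} Let $\x\in\mathrm{int}(S)$ be a Lebesgue point in some $E=\{f>1/j\}$, at which Lemma \ref{lem-dis} holds for a countable dense set of unit vectors $\bv$. Let $p_t$ be the real polynomial that attains $\Lambda^\mu_t(\x)$. By Lemma \ref{lem-test}, $t^n\int_Ep_t^2=O(1)$. So $|p_t(\x+\z/t)|\leq Ce^{C|\z|}$ by Lemma \ref{lem-dis}(b).

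Pass to a subsequence along which $t^n\Lambda^\mu_t(\x)$ tends to its lower limit $\lambda$ and $p_t(\x+\z/t)\to F(\z)$ locally uniformly. Then $F$ is entire of exponential type and $F(0)=1$. Since $\x$ is a Lebesgue point,
\begin{equation}\label{eq-L2}
f(\x)\int_{\R^n}|F|^2\,\leq\,\lambda\,.
\end{equation}

Fix $\bv$ in the dense set, $\beta$ as in Lemma \ref{lem-slope}, and a real $\w\perp\bv$. Put $q_t(\zeta):=p_t(\x+\w/t+\zeta\bv)$. By Lemma \ref{lem-dis}(a), $t\int_A|q_t|^2=O(1)$ for a set $A$ for which $0$ is good. The Bernstein--Markov property gives $t^{-1}\log|p_t|\leq V_S+o(1)$ uniformly on $\C^n$. By Lemma \ref{lem-slope}, for small $r$ the subharmonic function $t^{-1}\log|q_t(\zeta+i/t)|-\beta\,\im\zeta$ is therefore at most $o(1)$ on the upper half-disc of radius $r$. Apply \eqref{eq-half} at $\zeta=iL/t$ and divide by $L/t$. This gives
\[\frac1L\log\Big|q_t\Big(\frac{i(L+1)}t\Big)\Big|\,\leq\,\beta+\frac1\pi\int_{-r}^r\frac{t^{-1}\log^+|q_t(s+i/t)|}{s^2+L^2/t^2}\,ds+o(1)\,.\]
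Let $t\to\infty$, $L\to\infty$ and $r\to0$. By Proposition \ref{prop-good}, and since $F$ is real on $\R^n$,
\[\limsup_{L\to\infty}\,L^{-1}\log|F(\w\pm iL\bv)|\,\leq\,\beta\,.\]

For almost every $\w\perp\bv$, the function $s\mapsto F(\w+s\bv)$ is in $L^2(\R)$. By the Paley--Wiener theorem its spectrum lies in $[-\beta,\beta]$. So the Fourier transform of $F$ is carried by $\{|\bxi\cdot\bv|\leq\beta\}$. Varying $\beta$ and $\bv$, we see that it is carried by $\Delta_\x$. By the Cauchy--Schwarz inequality and Plancherel's theorem, $1=F(0)^2\leq(2\pi)^{-n}|\Delta_\x|\int|F|^2$. Thus $|\Delta_\x|>0$, and \eqref{eq-L2} gives $\lambda\geq(2\pi)^nf(\x)/|\Delta_\x|$.

\emph{Step 2: upper bound.} Keep the same $\x$. Take the points of the lattice $2\delta(1+\delta)\mathbb{Z}^n$ that lie in $\Delta_\x$, and move them slightly into $\Delta^0_\x$. We obtain $\bxi_1,\ldots,\bxi_N\in\Delta^0_\x$ such that the cubes $\bxi_j+[-\delta,\delta]^n$ are disjoint. Their union $T_\delta$ satisfies $|T_\delta|\to|\Delta_\x|$ as $\delta\to0$.

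With $H_j$ and $k_j$ as in \eqref{eq-peak}, put $g_t:=N^{-1}\sum_jH_j^{\lfloor t/k_j\rfloor}$. Then $g_t\in\C[\z]_t$, $\|g_t\|_S=g_t(\x)=1$, and $g_t(\x+\z/t)\to g(\z):=N^{-1}\sum_je^{i\bxi_j\cdot\z}$. The function $g\phi_\delta$ is the mean of $e^{i\bxi\cdot\z}$ over $\bxi\in T_\delta$, so $\int|g\phi_\delta|^2=(2\pi)^n/|T_\delta|$. The test polynomial of Lemma \ref{lem-test} has degree at most $(1+n(n+1)R\delta)t$. As $\Lambda_t^\mu$ decreases with $t$,
\[\limsup_{t\to\infty}t^n\Lambda^\mu_t(\x)\,\leq\,(1+n(n+1)R\delta)^n\,(2\pi)^nf(\x)/|T_\delta|\,.\]
Let $\delta\to0$ and put $\kappa(\x):=n!\,|\Delta_\x|/(2\pi)^n$. With Step 1, we have shown that $\kappa(\x)>0$ and $s_n(t)\Lambda^\mu_t(\x)\to f(\x)/\kappa(\x)$ at almost every interior point where $f>0$. Where $f=0$ the limit is $0$ almost everywhere, by Theorem \ref{th-order}.

\emph{Step 3: identification of $\kappa$.} The function $\kappa$ depends only on $S$. Apply Steps 1 and 2 to $\mu_1:=\mu+1_S\,d\x$, which also has the Bernstein--Markov property. Then $\kappa>0$ and $(f+1)K^{\mu_1}_t/s_n(t)\to\kappa$ almost everywhere in $\mathrm{int}(S)$.

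Comparison with tensor products of Legendre polynomials on a small cube shows that $K^{\mu_1}_t/s_n(t)$ is uniformly bounded on compact subsets of $\mathrm{int}(S)$. By (R3) and dominated convergence, the equilibrium measure lies locally between $\kappa\,d\x$ and $\kappa\,d\x+C\,d\mu_s$. Hence $\omega_S=\kappa$ almost everywhere in $\mathrm{int}(S)$.
\end{proof}

\subsection{Discussion}
We return to the factorization $\Lambda^\mu_t(\x,\y)=\Lambda^\phi_t(\x)\,\Lambda_t^{\nu_{\x,t}}(\y)$ of \cite{Lasserre}, where $\phi$ is the marginal of $\mu$ and $\nu_{\x,t}$ is a linear functional. There the limit of the second factor is derived for a continuous positive density, from a reference measure with known asymptotics and a Feller-type property. On convex bodies, positivity almost everywhere is now enough.

\begin{corollary}\label{cor-cond}
Let $\Omega\subset\R^n\times\R^p$ be a convex body with projection $X$ on $\R^n$. Let $\mu$ be a probability measure on $\Omega$ with a density $f$ that is positive almost everywhere on $\Omega$, and let $g$ be the density of $\phi$. Then for almost every $(\x,\y)\in\Omega$,
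\[\lim_{t\to\infty}t^p\,\Lambda^{\nu_{\x,t}}_t(\y)\,=\,\frac{(n+p)!}{n!}\cdot\frac{f(\x,\y)}{g(\x)}\cdot\frac{\omega_X(\x)}{\omega_\Omega(\x,\y)}\,.\]
\end{corollary}
\begin{proof}
Convex bodies are regular and have negligible boundary. Given a small $\varepsilon>0$, choose $c>0$ with $|\Omega\cap\{f<c\}|\leq\varepsilon|\Omega|$. If $q$ is real, of degree at most $t$, and $\int q^2d\mu=1$, then $q^2\leq1/(c\varepsilon|\Omega|)$ outside a subset of $\Omega$ of measure at most $2\varepsilon|\Omega|$.

By the Remez inequality of Brudnyi and Ganzburg \cite{BG}, $\|q\|_\Omega$ is at most $T_t((1+e)/(1-e))$ times the supremum of $|q|$ outside that subset. Here $e=(2\varepsilon)^{1/(n+p)}$ and $T_t$ is the Chebyshev polynomial. As $\varepsilon$ is arbitrary, $\mu$ has the Bernstein--Markov property. So has $\phi$, since $g>0$ almost everywhere on $X$. Apply Theorem \ref{th-multi} to both measures and divide.
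\end{proof}

On the line, Corollary \ref{cor-MNT} also makes the scale in (R2) explicit. For a regular measure, the sine kernel appears at the scale $1/(t\,\omega_S(x))$ at almost every point where $f>0$, even if $S$ is a Cantor set of positive length.

\section{Conclusion}
For a compactly supported measure, positivity of the density is enough to fix the order of the Christoffel function almost everywhere, in every dimension. On the line the asymptotic value is then determined by the global distribution of zeros, so Szeg\H{o}'s condition can be dropped from the M\'at\'e--Nevai--Totik theorem for regular measures. Because the univariate estimate holds for every bounded Borel set, it survives disintegration, and this gives the multivariate results.

Some questions are not settled here. For $n>1$ we identify the limit only for Bernstein--Markov measures on regular sets, and only at interior points. An analogue of Theorem \ref{th-main} for arbitrary measures in several variables would be of interest. Our exceptional sets are Lebesgue negligible, so we say nothing about the conjecture of \cite{BLS} for the singular part of $\mu$.

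\begin{thebibliography}{99}
\bibitem{Avila}
Avila A. \emph{On the Kotani--Last and Schr\"odinger conjectures}, J. Amer. Math. Soc. {\bf 28}, pp. 579--616, 2015.
\bibitem{ALS}
Avila A., Last Y., Simon B. \emph{Bulk universality and clock spacing of zeros for ergodic Jacobi matrices with absolutely continuous spectrum}, Anal. PDE {\bf 3}, pp. 81--108, 2010.
\bibitem{Baran}
Baran M. \emph{Complex equilibrium measure and Bernstein type theorems for compact sets in $\R^n$}, Proc. Amer. Math. Soc. {\bf 123}, pp. 485--494, 1995.
\bibitem{BT}
Bedford E., Taylor B.A. \emph{The complex equilibrium measure of a symmetric convex set in $\R^n$}, Trans. Amer. Math. Soc. {\bf 294}, pp. 705--717, 1986.
\bibitem{Benedicks}
Benedicks M. \emph{Positive harmonic functions vanishing on the boundary of certain domains in $\R^n$}, Ark. Mat. {\bf 18}, pp. 53--72, 1980.
\bibitem{BBWN}
Berman R., Boucksom S., Witt Nystr\"om D. \emph{Fekete points and convergence towards equilibrium measures on complex manifolds}, Acta Math. {\bf 207}, pp. 1--27, 2011.
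\bibitem{BLS}
Breuer J., Last Y., Simon B. \emph{The Nevai condition}, Constr. Approx. {\bf 32}, pp. 221--254, 2010.
\bibitem{BG}
Brudnyi Yu.A., Ganzburg M.I. \emph{On an extremal problem for polynomials in $n$ variables}, Math. USSR Izv. {\bf 7}, pp. 345--356, 1973.
\bibitem{ELS}
Eichinger B., Luki\'c M., Simanek B. \emph{An approach to universality using Weyl $m$-functions}, arXiv:2108.01629.
\bibitem{Huang}
Huang X. \emph{Polynomial spaces are locally Paley--Wiener: spectral geometry and sampling redundancy}, arXiv:2611.25844, 2026.
\bibitem{KL}
Kro\'o A., Lubinsky D.S. \emph{Christoffel functions and universality in the bulk for multivariate orthogonal polynomials}, Canad. J. Math. {\bf 65}, pp. 600--620, 2013.
\bibitem{Lasserre}
Lasserre J.B. \emph{A disintegration of the Christoffel function}, arXiv:2203.16238, 2022.
\bibitem{LS}
Last Y., Simon B. \emph{Eigenfunctions, transfer matrices, and absolutely continuous spectrum of one-dimensional Schr\"odinger operators}, Invent. Math. {\bf 135}, pp. 329--367, 1999.
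\bibitem{MNT}
M\'at\'e A., Nevai P., Totik V. \emph{Szeg\H{o}'s extremum problem on the unit circle}, Ann. of Math. {\bf 134}, pp. 433--453, 1991.
\bibitem{Simon}
Simon B. \emph{Weak convergence of CD kernels and applications}, Duke Math. J. {\bf 146}, pp. 305--330, 2009.
\bibitem{ST}
Stahl H., Totik V. \emph{General Orthogonal Polynomials}, Cambridge University Press, Cambridge, UK, 1992.
\bibitem{Totik}
Totik V. \emph{Asymptotics for Christoffel functions for general measures on the real line}, J. Anal. Math. {\bf 81}, pp. 283--303, 2000.
\end{thebibliography}
\end{document}
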